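# Apples and Oranges Off the Grid: Tight Product Bounds for Across-Groups Similarity Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsepenekas, Brugere, Lecue and Magazzeni learn the similarity between members of two groups by covering each group with small balls and asking an expert about every pair of centers. If each group needs $k$ balls, this takes $k^2$ queries. We determine how far below $k^2$ any learner can go, on any instance, when the permitted error equals the radius of the balls and the failure probability is small. The answer is $\Theta(k^{3/2}/\sqrt{\log k})$ if the expert may be asked about elements too unlikely to affect the guarantee, and $\Theta(k^2/\log k)$ if there are no such elements. The second bound is attained by unweighted graphs. Hence the analogue of Vizing's conjecture for distance domination fails by a logarithmic factor, and by no more. We also show that polynomial savings are possible exactly when the permitted error exceeds $4/5$ of the radius.

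## 1 Introduction

A similarity function assigns to two elements a number that is small when they are alike. Individual fairness [5] and clustering both take such a function as input. Tsepenekas et al. [13] study the case where similarity is known inside each of several groups, while every comparison across groups must be bought from an expert.

Their algorithms choose representatives $R_1,R_2$ for two groups and query the whole *grid* $R_1\times R_2$. The best query bound they obtain is the product of the covering numbers of the two samples. Their lower bound concerns one family of instances, in which all members of a group are equally far apart. This leaves open how much a learner can save on other instances by leaving the grid. The question has two natural readings.

**Sharing the expert's work:** Suppose that comparing one fixed applicant with a whole group, to within $\epsilon$, costs $k$ queries, and that this holds for both groups. Must comparing the two groups to within the same $\epsilon$ cost about $k^2$ queries?

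**Domination in graphs:** Suppose the groups are graphs $G,H$ and $\epsilon=r$ is an integer. The number of queries needed is $\gamma_r(G\square H)$. Here $\square$ is the Cartesian product, and $\gamma_r$ is the least size of a set that has every vertex within distance $r$. For $r=1$, the inequality $\gamma_r(G\square H)\ge\gamma_r(G)\gamma_r(H)$ is Vizing's conjecture [14], which holds up to a factor of two [4].

The case $r=1$ suggests that only a constant factor can be saved. We show that much more can be saved, and we find the exact order of the largest saving.

## 2 Preliminaries and Contribution

An *instance* consists of two finite metric spaces $(V_1,d_1)$ and $(V_2,d_2)$, with nonempty sets of *targets* $T_\ell\subseteq V_\ell$. Targets are the elements for which predictions are required. The other elements are *auxiliary*, and may still appear in queries. An instance without auxiliary elements is *plain*.

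The unknown function $\sigma:V_1\times V_2\to\mathbb R_{\ge0}$ satisfies the across-groups triangle inequalities $\mathcal M_1,\mathcal M_2$ of [13]. Equivalently, it is $1$-Lipschitz for
$$d\big((x,y),(a,b)\big)=d_1(x,a)+d_2(y,b).$$
A query reveals one value of $\sigma$.

**Definition 2.1.** For $X\subseteq V_\ell$, let $\operatorname{cov}(X,R)$ be the least number of closed balls of radius $R$, centered in $V_\ell$, that cover $X$. Put $OPT_\ell(R)=\operatorname{cov}(T_\ell,R)$. An *$\epsilon$-cover* is a set $D\subseteq V_1\times V_2$ such that every pair in $T_1\times T_2$ is within distance $\epsilon$ of $D$. Let $Q(\epsilon)$ be the least size of an $\epsilon$-cover.

In the PAC model of [13], the learner samples from distributions $\mathcal D_1,\mathcal D_2$, queries pairs of sampled elements, and outputs a function $f$. For every admissible $\sigma$ it must achieve
$$\Pr\big[\,|f(x,y)-\sigma(x,y)|>\epsilon\,\big]\le\delta,\tag{1}$$
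where the probability is over its own run and independent $x\sim\mathcal D_1$, $y\sim\mathcal D_2$. For small $\delta$, the number of queries needed is exactly $Q(\epsilon)$. This is the content of the next lemma, proved in Appendix A.

**Lemma 2.2.** *Fix an instance, known to the learner. Let $n=|V_1||V_2|$ and $0<\delta<1/(4n^2)$. Let $\mathcal D_\ell$ spread mass $\delta/4$ evenly over the auxiliary elements, if there are any, and the rest evenly over the targets.*

*(a) Querying any $\epsilon$-cover achieves (1), with $\operatorname{poly}(1/\delta)$ samples.*

*(b) A learner whose queries never form an $\epsilon$-cover violates (1) for some $\sigma$, even if it is adaptive and randomized.*

If one group is a single element, the lemma shows that $OPT_\ell(\epsilon)$ is the cost of comparing that element with group $\ell$.

**Goal of Our Problem:** Find the smallest possible $Q(\epsilon)$ among instances with $OPT_1(R),OPT_2(R)\ge k$. The main case is $R=\epsilon$.

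Two ranges of $R$ are easy. If $R\ge2\epsilon$, each group contains $k$ targets at mutual distances above $2\epsilon$, which forces $Q(\epsilon)\ge k^2$. If $R<\epsilon$, two groups of $k$ elements at mutual distance $\epsilon$ have $Q(\epsilon)\le k$. Constant factors in the radius therefore matter here, although [13] does not need to track them.

### 2.1 Outline and Discussion of Our Results

Throughout, $k\ge2$ is an integer. Our first theorem settles the main case.

**Theorem 2.3.** *Every instance with $OPT_1(\epsilon),OPT_2(\epsilon)\ge k$ has*
$$Q(\epsilon)\ge\frac{k^{3/2}}{\sqrt{8\log_2(ek)}}.$$
*For all large $k$ there is an instance with two identical groups such that $Q(\epsilon)=O(k^{3/2}/\sqrt{\log k})$ and $OPT_\ell(R)>k$ for every $R<6\epsilon/5$.*

A grid $R_1\times R_2$ can be an $\epsilon$-cover only if $|R_\ell|\ge OPT_\ell(\epsilon)$ for both groups. Lemma 2.2 thus gives the following separation.

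**Corollary 2.4.** *For all large $k$ there are distributions and parameters $\epsilon,\delta$ for which $O(k^{3/2}/\sqrt{\log k})$ queries achieve (1), while every learner that queries a grid needs at least $k^2$. This holds however it chooses its representatives and makes its predictions.*

Auxiliary elements are essential for a polynomial saving, even though they carry almost no probability.

**Theorem 2.5.** *Every plain instance with $OPT_\ell(\epsilon)\ge k_\ell\ge1$ has*
$$Q(\epsilon)\ge\frac{k_1k_2}{2+4\ln\max\{k_1,k_2\}}.$$
*Conversely, fix $r=11$ or any integer $r\ge21$. For all large $k$ there are connected unweighted graphs $G,H$ with*
$$\gamma_r(G)>k,\qquad\gamma_r(H)>k,\qquad\gamma_r(G\square H)=O(k^2/\log k).$$

In other words, Vizing's inequality at these distances is false even up to a constant factor, and the loss is exactly logarithmic in the worst case.

Next we locate the radius at which polynomial savings end.

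**Theorem 2.6.** *Every instance with $OPT_1(5\epsilon/4),OPT_2(5\epsilon/4)\ge k$ has $Q(\epsilon)=\Omega(k^2/\log^2k)$. For every $k$ there is an instance with $Q(\epsilon)=O(k^{5/3}\log k)$ and $OPT_1(R),OPT_2(R)>k$ for every $R<5\epsilon/4$.*

Finally, there are two situations in which only a constant factor can be saved.

**Theorem 2.7.** *Every instance has $Q(\epsilon)\ge\frac1{11}OPT_1(3\epsilon/2)\,OPT_2(3\epsilon/2)$. All connected graphs satisfy $\gamma_2(G\square H)\ge\frac1{11}\gamma_2(G)\gamma_2(H)$.*

## 3 Related Work

Ilvento [7] studies how to learn a fairness metric from an expert, and Kumar and Dasgupta [8] learn smooth distance functions by querying a finite subset of the space. Our model is that of [13]. The equivalence between covering and the uniform recovery of Lipschitz functions is classical [12], and Lemma 2.2 adapts it to this model.

For $r=1$, Clark and Suen [4] proved Vizing's inequality with constant $1/2$. Steiner [11] raised the constant to about $0.5643$, and a preprint of Aliabadi and Krop [1] gives $2/3$. Our results do not affect that case. Lu, Ma and Ye [10] ruled out a constant-factor inequality for power domination, which is a different parameter.

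The closest work is by K. and M. Cieliebak [3]. They study the product inequality for covering numbers of $\ell_p$ products of metric spaces, relate $p=1$ to Vizing's conjecture, and exhibit failures for some $p$. They prove the inequality when one factor is a subset of a metric tree, which includes distance-$r$ domination when one graph is a tree. The metric question thus appears in their work. To our knowledge, the extremal orders in Theorems 2.3 and 2.5 and the threshold in Theorem 2.6 are new.

For products with the maximum metric, logarithmic savings come from the gap between integral and fractional covers [9]. That argument spends the full radius in both coordinates at once, which our sum metric does not allow.

We borrow several standard tools: random tournaments with no small dominating set [6], the halving proof that tournaments have logarithmic dominating sets, list recovery of random codes, and hitting sets obtained by alteration [2].

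## 4 Theoretical Results

In each lower bound we fix an $\epsilon$-cover $(a_1,b_1),\dots,(a_M,b_M)$ with $M=Q(\epsilon)$. An index $i$ *covers* $(x,y)$ if $d_1(x,a_i)+d_2(y,b_i)\le\epsilon$. Put
$$I_x(s)=\{i:d_1(x,a_i)\le s\},\qquad J_y(s)=\{i:d_2(y,b_i)\le s\}.$$
The following facts also hold with the groups exchanged.

**Observation 4.1.** Let $L>0$.

(a) Every $x\in T_1$ has $M\ge|I_x(\epsilon)|\ge OPT_2(\epsilon)$.

(b) The targets $x$ with $|I_x(s)|>L$ can be covered by fewer than $M/L$ balls of radius $2s$.

(c) For every $p\in[0,1]$, any $m$ subsets of $[M]$ of size at least $L$ have a hitting set of size at most $pM+me^{-pL}$.

*Proof.* For (a), the points $b_i$ with $i\in I_x(\epsilon)$ cover $T_2$ at radius $\epsilon$. For (b), take a maximal family of such targets whose sets $I_x(s)$ are disjoint. It has fewer than $M/L$ members. Any other such target shares an index with a member, and so is within $2s$ of it. For (c), select each index independently with probability $p$, add one index from each set that was missed, and take expectations. ∎

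In the constructions, an edge-weighted graph carries its shortest-path metric capped at $10$. The elements of $\Omega=[L]\times[q]$ are called *symbols*. A *word* is a set with exactly one symbol in each row $\{i\}\times[q]$. The three probabilistic lemmas below are proved in Appendix A.

### 4.1 The Exponent 3/2

Each target will be close to the symbols of one word. When two targets are compared, a tournament decides whose word supplies the query.

**Lemma 4.2.** *For all large $k$ there are $L=O(\sqrt{k/\log k})$, words $w_1,\dots,w_n$ in $\Omega=[L]\times[2k]$, and a tournament on $[n]$ with the following property. Suppose $U\subseteq\Omega$ has at most $k$ symbols, and $W\subseteq\Omega$ has at most $k$ symbols in each row. Then some $i$ satisfies $w_i\cap W=\emptyset$ and beats every $j$ with $w_j\subseteq U$.*

**Proof of Theorem 2.3, construction.** Let $\epsilon=5$. Both groups are the following weighted graph. It has auxiliary elements $s_\omega,z_\omega$ for each $\omega\in\Omega$. Its targets are the pairs $(i,U)$, with $U\subseteq\Omega$, such that $i$ beats every $j$ with $w_j\subseteq U$. No index beats itself. The target $(i,U)$ has

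- an edge of length $2$ to $s_\omega$ for every $\omega\in w_i$;
- an edge of length $3$ to $z_\omega$ for every $\omega\notin U$.

Query all pairs $(s_\omega,z_\omega)$ and $(z_\omega,s_\omega)$. Consider targets $x=(i,U)$ and $y=(j,U')$. By symmetry, assume that $i$ does not beat $j$. Then there is $\omega\in w_j\setminus U$, and $(z_\omega,s_\omega)$ is within $3+2$ of $(x,y)$. Hence $Q(5)\le4kL=O(k^{3/2}/\sqrt{\log k})$.

A path of length less than $6$ has at most two edges. So the elements at distance less than $6$ from $(i,U)$ are its neighbors and the targets whose words meet $w_i$, including itself.

Now take any $k$ centers. Let $U$ consist of the symbols $\omega$ for which $z_\omega$ is a center. Let $W$ consist of the symbols $\omega$ for which $s_\omega$ is a center, together with the words of all centers that are targets. Each center adds at most one symbol to each row of $W$. Lemma 4.2 gives a target $(i,U)$ with $w_i\cap W=\emptyset$, and it is at distance at least $6$ from every center. Thus $OPT_\ell(R)>k$ for $R<6$. ∎

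The lower bound rests on the fact that every cover gives rise to a tournament of this kind.

**Lemma 4.3.** *Let $\mathcal A,\mathcal B$ be families of at most $\Lambda\ge1$ subsets of $[M]$, each subset of size at most $L$. Put*
$$X_A=\{x\in T_1:I_x(\epsilon/2)\subseteq A\},\qquad Y_B=\{y\in T_2:J_y(\epsilon/2)\subseteq B\}.$$
*Then $\bigcup_{A\in\mathcal A}X_A$ or $\bigcup_{B\in\mathcal B}Y_B$ can be covered by at most $L(1+\log_2\Lambda)$ balls of radius $\epsilon$.*

*Proof.* Say that $B$ *serves* $A$ if $\{a_i:i\in B\}$ covers $X_A$ at radius $\epsilon$. Say that $A$ serves $B$ if $\{b_i:i\in A\}$ covers $Y_B$ at radius $\epsilon$.

For every $A\in\mathcal A$ and $B\in\mathcal B$, one of them serves the other. Otherwise, take uncovered witnesses $x\in X_A$ and $y\in Y_B$, and an index $i$ that covers $(x,y)$. If $d_1(x,a_i)\le\epsilon/2$, then $i\in A$ and $d_2(y,b_i)\le\epsilon$, contrary to the choice of $y$. The case $d_2(y,b_i)\le\epsilon/2$ is symmetric.

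By averaging, as long as both families are nonempty, some member of one serves at least half of the other. Record that member, delete the sets it serves, and repeat. The first family to become empty has undergone at most $1+\log_2\Lambda$ rounds of deletion. The members recorded in those rounds give the required centers. ∎

**Proof of Theorem 2.3, lower bound.** Let $L=2M/k$, so that $2\le L\le M$. By Observation 4.1(b), the targets with $|I_x(\epsilon/2)|>L$ are covered by fewer than $k/2$ balls of radius $\epsilon$. The remaining targets therefore need more than $k/2$ balls. The same holds in the second group.

Apply Lemma 4.3 with both families consisting of all subsets of size at most $L$. We may take $\Lambda=(eM/L)^L=(ek/2)^L$. This gives
$$\frac k2\le L\big(1+L\log_2(ek/2)\big)\le L^2\log_2(ek).$$
Substituting into $M=kL/2$ completes the proof. ∎

### 4.2 Plain Instances and Distance Domination

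We must now cover every pair. We make the second group so small that all its elements can be queried against one fixed element of the first. The second group is built from the following graph.

**Lemma 4.4.** *Let $k$ be large, $n=\lceil k^{1.1}\rceil$ and $\Delta=n\ln k/(80k)$. There is a connected graph $\Gamma$ on $n$ vertices such that:*

*(a) all degrees lie in $[\Delta/2,2\Delta]$;*

*(b) no set of $2k$ vertices is dominating;*

*(c) if $v,u'$ are distinct and nonadjacent, at most two neighbors of $v$ have a common neighbor with $u'$.*

**Proof of Theorem 2.5, construction.** Put
$$\alpha=\lfloor r/3\rfloor+1,\qquad\lambda=\alpha+1,\qquad\mu=r-\alpha-\lambda.$$
Then $3\alpha>r$ and $2\lambda+\mu>r$. For the stated values of $r$ we have $5\alpha+2\le2r$, that is, $\lambda\le2\mu+1$. For example, $r=11$ gives $(\alpha,\lambda,\mu)=(4,5,2)$.

*The graph $H$.* Replace each edge of $\Gamma$ by a path of length $\lambda$, and attach a pendant path of length $\mu$ to each original vertex. Every vertex of $H$ is within $\mu$ of an original vertex.

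Suppose $k$ centers cover $H$ at radius $r$. Replace a center inside a subdivided edge by the two ends of that edge, and a center on a pendant path by its base. The resulting at most $2k$ original vertices still cover the tips of all pendant paths. The distance from $u$ to the tip at $v$ is $\lambda d_\Gamma(u,v)+\mu$, which is at most $r$ only if $d_\Gamma(u,v)\le1$. This contradicts Lemma 4.4(b), so $\gamma_r(H)>k$.

*The graph $G$.* Let $q=\lceil16k/\Delta\rceil$. Create *terminals* $s_{v,j},z_{v,j}$ for $v\in V(\Gamma)$ and $j\in[q]$. Call $S\subseteq V(\Gamma)$ *sparse* if no two of its vertices have a common neighbor, and write $N[S]$ for its closed neighborhood. For each sparse $S$ and each $h:V(\Gamma)\to[q]$, create a *main* vertex $(S,h)$. Attach it, by paths with new interior vertices,

- to $s_{u,h(u)}$ for every $u\in S$, with length $\alpha$;
- to $z_{v,h(v)}$ for every $v\notin N[S]$, with length $\alpha+\lambda$.

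Call this graph $G_0$. To obtain $G$, add a vertex $o$ and join it to every non-main vertex of $G_0$ by a new path of length $r$. The graph $G$ is connected, and the vertices within $r$ of $o$ are exactly the non-main ones.

*Covering the product.* Let $D$ consist of $\{o\}\times V(H)$ and all pairs $(s_{v,j},v)$ and $(z_{v,j},v)$. The first part covers every $(x,y)$ in which $x$ is not main.

Now let $x=(S,h)$, and let $v$ be an original vertex within $\mu$ of $y$. If $v\in N[u]$ for some $u\in S$, use $(s_{u,h(u)},u)$. Otherwise use $(z_{v,h(v)},v)$. In both cases the distance from $(x,y)$ is at most $\alpha+\lambda+\mu=r$. Hence
$$\gamma_r(G\square H)\le|V(H)|+2nq=O(rn\Delta)+O(nk/\Delta)=O(k^2/\log k).$$

*Covering $G$.* Suppose $k$ centers cover all main vertices at radius $r$. A path of length at most $r$ to a main vertex avoids $o$. We may therefore discard $o$, and move a center on a path from $o$ to the other end of that path. Then we replace each center inside a path of $G_0$ by both ends of the path. This yields a set $C$ of at most $2k$ terminals and main vertices that covers all main vertices.

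Since $3\alpha>r$, a route of length at most $r$ from $C$ to a main vertex uses at most two of the attaching paths. Since $2(\alpha+\lambda)>r$, it cannot pass through a $z$-terminal. So a main vertex is covered only if it lies in $C$, is attached to a terminal in $C$, or shares an $s$-terminal with a main vertex in $C$.

Call $s_{u,j}$ *blocked* if it lies in $C$ or is attached to a main vertex in $C$. Call $u$ *dead* if all $q$ terminals $s_{u,j}$ are blocked. For any fixed $v$, sparsity implies that each member of $C$ blocks at most one terminal $s_{u,j}$ with $u$ adjacent to $v$. Hence $v$ has at most $2k/q\le\Delta/8$ dead neighbors.

Let $Z$ be the set of vertices $v$ whose $q$ terminals $z_{v,j}$ all lie in $C$. If there are none, let $Z$ be an arbitrary singleton. In either case $1\le|Z|\le\Delta/8$.

Start with $S=\emptyset$. While some $v\in Z$ lies outside $N[S]$, add to $S$ a neighbor of $v$ that is not dead and has no common neighbor with any member of $S$. There are at most $|Z|$ steps. By Lemma 4.4(c), the number of excluded neighbors at each step is at most
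$$\Delta/8+2|S|\le3\Delta/8<\Delta/2,$$
so a choice always exists.

The final set $S$ is sparse and nonempty, has no dead vertex, and satisfies $Z\subseteq N[S]$. Choose $h$ so that $s_{u,h(u)}$ is unblocked for $u\in S$ and $z_{v,h(v)}\notin C$ for $v\notin N[S]$. The vertex $(S,h)$ is not in $C$, because it is attached to an unblocked terminal. The other two ways of being covered are excluded by the choice of $h$. This contradiction shows that $\gamma_r(G)>k$. ∎

**Proof of Theorem 2.5, lower bound.** Put $\phi(x)=\min_id_1(x,a_i)$ and $\psi(y)=\min_id_2(y,b_i)$. Let $\theta\in[0,\epsilon]$ be the least number for which
$$\operatorname{cov}(\{\phi\le\theta\},\epsilon)\ge k_1/2\quad\text{or}\quad\operatorname{cov}(\{\psi\le\theta\},\epsilon)\ge k_2/2.$$
By symmetry, assume the first. By minimality, $\{\psi<\theta\}$ needs fewer than $k_2/2$ balls, so $Y=\{\psi\ge\theta\}$ needs more than $k_2/2$.

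The instance is plain, so each $a_j$ is a target. An index covering $(a_j,y)$ with $y\in Y$ lies in $I_{a_j}(\epsilon-\theta)$. The points $b_i$ with $i$ in this set therefore cover $Y$, and $|I_{a_j}(\epsilon-\theta)|>k_2/2$.

Apply Observation 4.1(c) to these $M$ sets with $p=2\ln k_2/k_2\le1$. We obtain at most $M(2\ln k_2+1)/k_2$ points such that every $a_j$ is within $\epsilon-\theta$ of one of them. They cover $\{\phi\le\theta\}$ at radius $\epsilon$. Hence $k_1/2\le M(2\ln k_2+1)/k_2$. ∎

### 4.3 The Threshold for Polynomial Savings

The construction of Section 4.1 stops at $R=6\epsilon/5$ because of paths made of three short edges. To go further, we give each target only one short edge and add edges of intermediate length.

**Lemma 4.5.** *Let $t=\lceil k^{1/3}\rceil$, $L=\lceil3t\log_2(4k^2+1)\rceil$ and $\Omega=[L]\times[16kt]$. There are words $w_e$, indexed by $e\in[2k]^2$, with the following property. For every set $E$ of at most $kt$ pairs, fewer than $k$ pairs $e\notin E$ have at least half of $w_e$ inside $\bigcup_{f\in E}w_f$.*

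**Proof of Theorem 2.6, construction.** Let $\epsilon=8$ and $q=\lceil k/t\rceil$. Each group has auxiliary elements $s_u$, $z_{u,j}$ and $g_\omega$, for $u\in[2k]$, $j\in[q]$ and $\omega\in\Omega$.

A target of the first group is specified by a *type* $u\in[2k]$, a set $B\subseteq[2k]$ with $|B|\le t$, a map $h:[2k]\setminus B\to[q]$, and sets $C_v\subseteq w_{(u,v)}$ with $|C_v|>L/2$ for $v\in B$. It has

- an edge of length $3$ to $s_u$;
- an edge of length $4$ to $g_\omega$ for every $\omega\in\bigcup_{v\in B}C_v$;
- an edge of length $5$ to $z_{v,h(v)}$ for every $v\notin B$.

The second group is defined in the same way, with $w_{(v,u)}$ in place of $w_{(u,v)}$.

Query all pairs $(s_u,z_{u,j})$, $(z_{u,j},s_u)$ and $(g_\omega,g_\omega)$. There are $4kq+16ktL=O(k^{5/3}\log k)$ of them. Let $x$ have type $u$, set $B$ and map $h$, and let $y$ have type $v$ and set $B'$. If $v\notin B$, then $(z_{v,h(v)},s_v)$ covers $(x,y)$. The case $u\notin B'$ is symmetric. Otherwise both targets have chosen a majority of the word $w_{(u,v)}$. They then share a symbol $\omega$, and $(g_\omega,g_\omega)$ covers $(x,y)$.

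A path with three edges that ends at a target passes through one other target. Its last two edges have equal length, and its first two cannot both have length $3$. Its length is therefore at least $10$, as is that of any path with more edges. So the elements at distance less than $10$ from a target are its neighbors and the targets that share an $s$- or $g$-neighbor with it.

Take any $k$ centers in the first group; the second group is symmetric. Let $B$ consist of those $v$ for which all $z_{v,j}$ are centers, so $|B|\le k/q\le t$. For $v\notin B$, choose $h(v)$ so that $z_{v,h(v)}$ is not a center.

Build a set $E$ of pairs as follows. For a center that is a target with type $u'$ and set $B'$, include $\{u'\}\times B'$. For a center $g_\omega$, include one pair whose word contains $\omega$, if there is one. Then $|E|\le kt$. Put $W=\bigcup_{e\in E}w_e$.

Discard a type $u$ if $s_u$ is a center, if a target of type $u$ is a center, or if $u$ is the first coordinate of a pair in $E$. Each center discards at most one type in this way. Also discard the first coordinates of the fewer than $k$ pairs described in Lemma 4.5. Some type $u\in[2k]$ remains.

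For this $u$, each set $C_v=w_{(u,v)}\setminus W$ has more than $L/2$ symbols. The target specified by $u,B,h,(C_v)_{v\in B}$ is at distance at least $10$ from every center. ∎

**Proof of Theorem 2.6, lower bound.** Scale so that $\epsilon=8$, and hence $OPT_\ell(10)\ge k$. We may assume $M\le k^2$. Put $L=4(M/k)\ln k$, and call $a_j$ *crowded* if $|I_{a_j}(7)|>L$. We divide $T_1$ into three parts.

First take the targets at distance more than $3$ from every $a_j$. By Observation 4.1(b), some $y\in T_2$ has $|J_y(5)|\le M/k$. For $x$ in this part, an index covering $(x,y)$ lies in $J_y(5)$. So at most $M/k$ balls of radius $8$ cover this part.

Next take the targets within $3$ of a crowded point. Observation 4.1(c), with $p=k/(4M)\le1$, gives at most $k/4+M/k$ points that cover all crowded points at radius $7$. They cover this part at radius $10$.

Every remaining target $x$ is within $3$ of an uncrowded $a_j$, so $I_x(4)\subseteq I_{a_j}(7)$. Divide $T_2$ in the same way. Apply Lemma 4.3 to the sets $I_{a_j}(7)$ and $J_{b_j}(7)$ of the uncrowded points, with $\Lambda=k^2$. One of the two groups then gives
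$$k\le\frac k4+\frac{2M}k+\frac{4M\ln k}{k}\,(1+2\log_2k).$$
Hence $M=\Omega(k^2/\log^2k)$. ∎

### 4.4 When Only a Constant Factor Can Be Saved

**Proof of Theorem 2.7.** For the first statement, set $(R,s,t)=(3\epsilon/2,3\epsilon/4,\epsilon/4)$. For the second, where distances are integers and $\epsilon=2$, set $(R,s,t)=(2,1,0)$. In both cases $2s\le R$ and $\epsilon+2t\le R$. Moreover, if an index covers a pair and one of its two distances exceeds $s$, the other is at most $t$.

Let $k_\ell=OPT_\ell(R)$. Call $x\in T_1$ *light* if $|I_x(s)|\le3M/k_1$, and $y\in T_2$ light if $|J_y(s)|\le3M/k_2$. By Observation 4.1(b), the other targets of group $\ell$ are covered by fewer than $k_\ell/3$ balls of radius $R$. In particular, both groups have light targets.

Let $m_1$ and $m_2$ be the minima of $|I_x(\epsilon)|$ and $|J_y(\epsilon)|$ over light targets. Both are positive. By symmetry, assume $k_1m_1\ge k_2m_2$, and fix a light $y$ with $|J_y(\epsilon)|=m_2$.

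For each $i\in J_y(\epsilon)$, choose a light target $x_i$ within $t$ of $a_i$, if one exists. Apply Observation 4.1(c) to the sets $I_{x_i}(\epsilon)$ with $p=k_1/(5M)\le1$. Since $e^{-z}\le1/(ez)$ for $z>0$, we get a hitting set $P$ with
$$|P|\le\frac{k_1}5+\frac{5Mm_2}{e\,k_1m_1}\le\frac{k_1}5+\frac{2M}{k_2}.$$

Let $x$ be light, and let $i$ cover $(x,y)$. If $i\notin J_y(s)$, then $d_1(x,a_i)\le t$. In that case $x_i$ exists and $d_1(x,x_i)\le2t$, so $x$ is within $2t+\epsilon\le R$ of some $a_j$ with $j\in P$. Thus the points $a_j$ with $j\in P\cup J_y(s)$ cover all light targets at radius $R$. It follows that
$$k_1\le\frac{k_1}3+\frac{k_1}5+\frac{5M}{k_2},$$
and so $M\ge7k_1k_2/75\ge k_1k_2/11$. ∎

## 5 Conclusion and Future Work

We found the largest possible improvement over the product of covering numbers, both with and without auxiliary elements. These are extremal statements about small failure probabilities, and we make no claim about savings on real data.

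The examples with polynomial savings are necessarily large. Apply Observation 4.1(a) and (c) to the sets $I_x(\epsilon)$, with $p=\ln|T_1|/OPT_2(\epsilon)$. This gives
$$Q(\epsilon)\ge\frac{OPT_1(\epsilon)\,OPT_2(\epsilon)}{1+\ln|T_1|},$$
and when $p>1$ the same bound follows from $Q(\epsilon)\ge OPT_1(\epsilon)$.

Three questions remain open. For $6\epsilon/5\le R<5\epsilon/4$, we only place the optimal exponent between $3/2$ and $5/3$. For $5\epsilon/4\le R<3\epsilon/2$, the exponent is $2$ but the logarithmic factor is undetermined. Finally, the smallest distance at which Vizing's inequality fails by an unbounded factor lies between $3$ and $11$.

## References

[1] M. Aliabadi and E. Krop. A 2/3 bound for Vizing's conjecture. arXiv:2607.01109, 2026.

[2] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[3] K. Cieliebak and M. Cieliebak. Covering numbers of metric spaces. arXiv:2611.15599, 2026.

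[4] W. E. Clark and S. Suen. An inequality related to Vizing's conjecture. *Electron. J. Combin.* 7, Note 4, 2000.

[5] C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.

[6] P. Erdős. On a problem in graph theory. *Math. Gazette* 47, 1963.

[7] C. Ilvento. Metric learning for individual fairness. *FORC*, 2020.

[8] A. Kumar and S. Dasgupta. Learning smooth distance functions via queries. arXiv:2412.01290, 2024.

[9] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13, 1975.

[10] C. Lu, Y. Ma and Q. Ye. No constant-factor Vizing inequality for power domination. arXiv:2612.14225, 2026.

[11] R. Steiner. A constant-factor step towards Vizing's conjecture. arXiv:2606.14414, 2026.

[12] A. G. Sukharev. Optimal method of constructing best uniform approximations for functions of a certain class. *USSR Comput. Math. Math. Phys.* 18, 1978.

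[13] L. Tsepenekas, I. Brugere, F. Lecue and D. Magazzeni. Comparing apples to oranges: learning similarity functions for data produced by different distributions. arXiv:2208.12731, 2022.

[14] V. G. Vizing. Some unsolved problems in graph theory. *Uspekhi Mat. Nauk* 23, 1968.

## A Missing Proofs

**Proof of Lemma 2.2.** (a) Every element has probability at least $\delta/(4n)$. So $O((n/\delta)\log(n/\delta))$ samples per group contain all elements, except with probability at most $\delta/2$. Query the cover and predict the value at the nearest queried pair. This is accurate to within $\epsilon$ on $T_1\times T_2$, and the test pair lies outside that set with probability at most $\delta/2$.

(b) Choose $\epsilon'>\epsilon$ so that no value of $d$ lies in $(\epsilon,\epsilon')$. Run the learner on the constant function $\epsilon'$. Some fixed target pair $z$ is left uncovered with probability at least $1/n$. On that event, the run is the same for the two admissible functions
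$$\sigma^\pm(w)=\epsilon'\pm\max\{0,\epsilon'-d(w,z)\}.$$
Their values at $z$ differ by more than $2\epsilon$. For one of them, the learner therefore errs at $z$ with probability at least $1/(2n)$. The test pair equals $z$ with probability at least $(1-\delta/4)^2/n\ge1/(2n)$. The error probability is thus at least $1/(4n^2)>\delta$. ∎

**Proof of Lemma 4.2.** Let $L$ be the least integer with $L^2\log_2L\ge50k$. Put $n=\lfloor L^{L/2}\rfloor$ and $m=\lceil10k/L\rceil$. For large $k$ we have $|\Omega|\le L^4$ and $m\le\frac14L\log_2L$. Choose the words and the tournament uniformly and independently.

By the AM–GM inequality, a fixed set of $k$ symbols contains a random word with probability at most $(2L)^{-L}$. So the probability that some set of at most $k$ symbols contains $w_j$ for $m$ different indices $j$ is at most
$$L^{4k}(nL^{-L})^m\le L^{4k-mL/2}\le L^{-k}.$$

Next fix $W$ with at most $k$ symbols per row, and $J\subseteq[n]$ with $|J|\le m$. For each $i\notin J$, the probability that $w_i$ avoids $W$ and $i$ beats all of $J$ is at least $2^{-L-m}$. These events are independent. The probability that some pair $(W,J)$ has no such $i$ is therefore at most
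$$2^{|\Omega|}(n+1)^m\exp\big(-(n-m)2^{-L-m}\big).$$
The logarithm of the first two factors is polynomial in $L$, whereas $(n-m)2^{-L-m}\ge\frac12L^{L/4}2^{-L}$. So this probability also tends to zero.

Choose an outcome that avoids both bad events. Given $U$ and $W$, take $J=\{j:w_j\subseteq U\}$. ∎

**Proof of Lemma 4.4.** Take the random graph $G(n,p)$ with $p=\ln k/(80k)$. Since $np=\Delta=\Theta(k^{0.1}\log k)$, it is connected with probability tending to one. Chernoff's bound gives the same for (a).

For (b), fix $2k$ vertices. Each other vertex is undominated independently with probability $(1-p)^{2k}\ge e^{-4pk}=k^{-1/20}$. The probability that some such set dominates is at most
$$n^{2k}\exp\big(-(n-2k)k^{-1/20}\big)=o(1).$$

For (c), fix $v,u'$ and expose all edges not incident with $v$. Unless (a) fails, at most $4\Delta^2$ vertices have a common neighbor with $u'$ in $\Gamma-v$. If $v$ and $u'$ are nonadjacent, $v$ cannot itself serve as a common neighbor. The probability that $v$ is adjacent to three of these vertices is at most $(4\Delta^2p)^3=k^{-2.4+o(1)}$. A union bound over the $O(k^{2.2})$ pairs completes the proof. ∎

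**Proof of Lemma 4.5.** Choose the words uniformly and independently. Fix $E$ and $k$ further pairs, and condition on the words indexed by $E$. Their union occupies at most $1/16$ of each row. Each further word has at least half its symbols in this union with probability at most $2^L16^{-L/2}=2^{-L}$, independently of the others. The total failure probability is at most
$$(4k^2+1)^{kt+k}\,2^{-Lk}<1.\qquad∎$$
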